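\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inProd}[2]{\langle #1,#2\rangle}
\newcommand{\interior}{\operatorname{int}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\Imag}{\operatorname{Im}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\DR}{\R^{n,(k)}_+}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Projection onto the derivative relaxations of the orthant\\ in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

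\begin{document}
\maketitle

\begin{abstract}
We study the projection onto the derivative relaxations of the nonnegative orthant, that is, onto the hyperbolicity cones of the elementary symmetric polynomials and their diagonal rescalings.
No general formula for this projection is known, and the defining polynomial may have exponentially many monomials.
We show that it can nevertheless be computed in nearly linear time.
For every order of relaxation, every positive direction and rational data of bit size $b\geq\log_2 n$, a deterministic algorithm finds a point of the cone within $2^{-b}$ of the projection in $n\,b^{O(1)}$ bit operations.
The proof has two parts.
First, for hyperbolicity cones that contain the orthant and whose polynomial is symmetric and multiaffine within each of $q$ classes of variables, we show that $(qb)^{O(1)}$ minimum eigenvalue computations suffice.
Second, we prove a capacity inequality for polynomials with real roots of both signs, which lets us compute the minimum eigenvalue for a derivative relaxation in nearly linear bit complexity.
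As a consequence, the Frobenius norm projection onto any derivative relaxation of the positive semidefinite cone along the identity reduces to one spectral decomposition and a nearly linear computation on the eigenvalues.
\end{abstract}

\section{Introduction}\label{sec:int}
Hyperbolicity cones \cite{Ga59,Gu97,BGLS01,Re06} include the nonnegative orthant, the second-order cone and the positive semidefinite cone, and each of these three has an explicit projection operator.
The standard examples that go beyond them are the \emph{derivative relaxations}
\[
\R^n_+=\R^{n,(0)}_+\subseteq\R^{n,(1)}_+\subseteq\cdots\subseteq\R^{n,(n-1)}_+,
\]
where $\DR$ is the hyperbolicity cone of the elementary symmetric polynomial of degree $n-k$.
They underlie Renegar's approach to linear programming through relaxations \cite{Re06,Re13}, and they are the G{\aa}rding cones of the theory of Hessian equations \cite{CNS85}.

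Nagano, Louren\c{c}o and Takeda \cite{NLT24} asked how to project efficiently onto a hyperbolicity cone.
They gave a dual Frank-Wolfe method that reaches distance $\epsilon$ from the projection after $O(\epsilon^{-2})$ minimum eigenvalue computations.
Their main test family is $\DR$, and they point out that no formula for its projection is known when $0<k<n-3$.
Their experiments also suggest that the eigenvalue computations become a bottleneck as the degree grows.
This leads to the question of the present paper.
\begin{quote}
Is projecting onto a derivative relaxation of $\R^n_+$ substantially harder than projecting onto $\R^n_+$ itself?
\end{quote}
We show that it is not: up to factors polynomial in $\log n$ and in the number of digits, the two problems have the same complexity.
The question matters because operator splitting methods perform a projection onto the cone at every iteration, e.g., see \cite{OCPB16}.

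There are two obstacles.
General-purpose methods need a number of iterations that is polynomial in the dimension, in the degree or in $1/\epsilon$.
Moreover, even one evaluation of the minimum eigenvalue is costly.
The eigenvalues of $x$ are the roots of the $k$-th derivative of $\prod_i(t-x_i)$, and merely writing down the coefficients of this product takes on the order of $n^2$ bits.

Our contributions are as follows.
Here $b\geq\log_2n$ bounds the bit size of the entries of the data, and the target accuracy is $2^{-b}$.
\begin{itemize}
\item We prove a structure theorem for hyperbolicity cones that contain $\R^n_+$ and whose polynomial is symmetric and multiaffine within each of $q$ classes of variables (Assumption~\ref{asm:main}).
Let $s$ be the vector from a point $c$ to its projection.
On any subset of a class where $s_i$ varies by less than a fixed factor, $s_i$ is exponentially close to a low degree polynomial in $c_i$.
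The constants do not depend on the cone, its dimension or its degree.
See Theorem~\ref{thm:structure}, which also allows diagonally weighted norms.
\item For the same cones and norms, we compute the projection with $(qb)^{O(1)}$ minimum eigenvalue computations, see Theorem~\ref{thm:oracle}.
The derivative relaxations have $q=1$.
\item We prove a capacity inequality for polynomials with real roots of both signs (Theorem~\ref{thm:cap}).
We use it to compute the minimum eigenvalue for $\DR$ in $n\,b^{O(1)}$ bit operations (Theorem~\ref{thm:eig}).
\item Our main result, Theorem~\ref{thm:main}, follows: the Euclidean projection onto every derivative relaxation of $\R^n_+$, along every positive direction, is computable in $n\,b^{O(1)}$ bit operations.
We deduce results for the dual cones, for derivative relaxations of symmetric cones along the identity, and for quadratic objectives with a low rank term.
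\end{itemize}
Since the output has $n$ entries, the dependence on $n$ is optimal up to logarithmic factors.
The constants and the exponents of $b$ are large, and we make no claim about practical performance.

\subsection{Related works}
Besides the method of \cite{NLT24}, Renegar's accelerated method \cite{Re19} applies to this problem, also with a bound polynomial in $1/\epsilon$.
Interior point methods \cite{Gu97} gain one digit in $O(\sqrt{n-k})$ Newton steps, each involving a dense $n\times n$ Hessian.
Karimi and Tun\c{c}el \cite{KT26} recently developed such methods for polynomials given by straight-line programs.
The cones $\DR$ are spectrahedral \cite{Br14} and have semidefinite lifts of size $O(\min(k,n-k)n^2)$ \cite{SP15}.
As far as we know, none of these approaches gives a subquadratic bound at high accuracy for all $k$.
Fast projections are known for sets defined by a few smooth constraints \cite{UKKL21} and for several spectral cones \cite{CB25}.

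We borrow several ideas.
Lemma~\ref{lem:rayleigh} is a known consequence of the Rayleigh property of hyperbolic and stable polynomials, see \cite{Gu97,Br07}.
Piecewise polynomials on geometrically graded meshes come from $hp$ finite element methods \cite{GB86}.
Capacity, and the strategy of bounding its loss under each differentiation, are due to Gurvits \cite{Gu08}, who treats polynomials with nonnegative coefficients.
Other inequalities for elementary symmetric polynomials of signed variables are given by Tao \cite{Ta23}.
Approaching an extreme root through power sums of logarithmic order is the idea of Louis and Vempala \cite{LV16}, and Lemma~\ref{lem:fmm} is an elementary case of the fast multipole method \cite{GR87}.

\subsection{Outline of this work}
Section~\ref{sec:pre} fixes the setting.
Section~\ref{sec:structure} contains the structure theorem, and Section~\ref{sec:alg} turns it into an algorithm.
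Section~\ref{sec:der} treats the eigenvalues of derivative relaxations and proves the main result.
Section~\ref{sec:conc} lists some remaining questions.

\section{Preliminaries}\label{sec:pre}
We write $\one$ for the vector of ones, $\norm{\cdot}$ for the Euclidean norm, $D_u$ for the derivative along $u$ and $\partial_i$ for the $i$-th partial derivative.
Given positive weights $w\in\R^n$, we let $\inProd{x}{y}_w\coloneqq\sum_iw_ix_iy_i$, with norm $\norm{\cdot}_w$.
The projection onto a closed convex cone $\Lambda$ in this norm is $P^w_\Lambda$, and $P_\Lambda$ is the Euclidean projection.

A rational number has \emph{size at most $b$} if its numerator and denominator are at most $2^b$ in absolute value.
Throughout, $b$ is an integer with $b\geq\max(2,\log_2n)$.
All constants hidden in $O(\cdot)$ are absolute.

\subsection{Hyperbolic polynomials}
A homogeneous polynomial $p$ of degree $d\geq1$ is \emph{hyperbolic along $e$} if $p(e)>0$ and $t\mapsto p(x-te)$ has only real roots for each $x\in\R^n$.
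These roots $\lambda_1(x)\geq\cdots\geq\lambda_d(x)=\lmin(x)$ are the \emph{eigenvalues} of $x$, and $\Lambda\coloneqq\{x\mid\lmin(x)\geq0\}$ is the \emph{hyperbolicity cone}.
We use the following classical facts \cite{Ga59,Re06,HL13}.
\begin{enumerate}[$(i)$]
\item $\lmin$ is concave. For every $u\in\interior\Lambda$, $p$ is hyperbolic along $u$, with the same cone.
\item For $u\in\interior\Lambda$, $D_up$ is positive on $\interior\Lambda$. If $d\geq2$, it is hyperbolic along $u$ and its cone contains $\Lambda$.
\item $\lambda_i(x+v)\geq\lambda_i(x)$ for all $i$, all $x\in\R^n$ and all $v\in\Lambda$.
\end{enumerate}

\begin{lemma}\label{lem:rayleigh}
Let $x\in\interior\Lambda$, $u_0,\ldots,u_r\in\Lambda$ and $h\coloneqq D_{u_0}p$.
Then $D_{u_0}\cdots D_{u_r}p(x)\geq0$. If $h(x)>0$, then
\[
\frac{D_{u_1}\cdots D_{u_r}h(x)}{h(x)}\leq\prod_{j=1}^r\frac{D_{u_j}h(x)}{h(x)}.
\]
\end{lemma}
\begin{proof}
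By continuity we may suppose that all $u_j$ are in $\interior\Lambda$.
Nonnegativity follows from $(ii)$, and for the second claim we may then suppose $r<d$.
Let $h_0\coloneqq h$ and $h_j\coloneqq D_{u_j}h_{j-1}$, all of which are positive on $\interior\Lambda$.
There, $h_j/h_{j-1}$ is the sum of the reciprocals of the eigenvalues with respect to $h_{j-1}$ and $u_j$.
By $(iii)$, it is nonincreasing along every $v\in\Lambda$.
Its logarithmic derivative gives $D_vh_j/h_j\leq D_vh_{j-1}/h_{j-1}$.
Repeated use of this inequality yields $h_j/h_{j-1}=D_{u_j}h_{j-1}/h_{j-1}\leq D_{u_j}h/h$, and we multiply over $j$.
\end{proof}

\paragraph{Derivative relaxations}
Let $\sigma_j$ be the elementary symmetric polynomial of degree $j$ in $n$ variables.
For $0\leq k\leq n-1$ and a positive vector $e$, let $\DR(e)$ be the hyperbolicity cone of $D_e^k(x_1\cdots x_n)$ along $e$, and put $\DR\coloneqq\DR(\one)$.
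This polynomial is a positive multiple of $\sigma_{n-k}(x_1/e_1,\ldots,x_n/e_n)$, so
\begin{equation}\label{eq:rescale}
x\in\DR(e)\iff(x_1/e_1,\ldots,x_n/e_n)\in\DR.
\end{equation}

\subsection{Classes of interchangeable variables}
Sections~\ref{sec:structure} and~\ref{sec:alg} apply in the following setting.

\begin{assumption}\label{asm:main}
The polynomial $p$ is hyperbolic along $\one$ and its cone $\Lambda$ contains $\R^n_+$.
A partition of $\{1,\ldots,n\}$ into $q$ \emph{classes} is given.
For every class with at least two elements, $p$ is symmetric in the variables of that class and has degree at most one in each of them.
\end{assumption}

Under this assumption, eigenvalues are taken along $\one$.
Then $\lmin$ is nondecreasing in each coordinate and $\lmin(x+t\one)=\lmin(x)+t$.
In particular, it is $1$-Lipschitz for $\norm{\cdot}_\infty$, and $\min_ix_i\leq\lmin(x)\leq\max_ix_i$.

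\begin{example}
The cone $\DR$ satisfies Assumption~\ref{asm:main} with $q=1$.
More generally, take any hyperbolic polynomial in $q$ variables, written in a basis contained in its cone.
Replace each power $y_l^j$ of its $l$-th variable by $\binom{n_l}{j}^{-1}\sigma_j$ evaluated on a class of $n_l$ new variables, where $n_l$ is at least the degree.
The result satisfies Assumption~\ref{asm:main}, because this polarization preserves stability \cite{BB09}.
\end{example}

Let $i\neq j$ belong to one class, and let $h$ be $p$ or an iterated partial derivative of $p$ in variables other than $x_i,x_j$.
Then $h=A+B(x_i+x_j)+Cx_ix_j$ with $A,B,C$ independent of $x_i,x_j$. Hence
\begin{equation}\label{eq:exchange}
\partial_ih=\partial_jh+(x_j-x_i)\,\partial_i\partial_jh.
\end{equation}

\subsection{Convex minimization from function values}
We need the following form of the ellipsoid method.

\begin{theorem}[{\cite[Theorem~4.3.13]{GLS88}}]\label{thm:gls}
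Let $R\geq2$ be an integer and let $\Psi:\R^N\to\R$ be convex, with $|\Psi(u)|\leq R(1+\norm{u}^2)$.
Suppose that an oracle evaluates $\Psi$ at rational points to any requested accuracy.
Then a deterministic algorithm finds a rational $u$ with
\[
\Psi(u)\leq\min_{\norm{v}_\infty\leq R}\Psi(v)+1/R.
\]
The number of bit operations, the number of queries and their sizes are $(N+\log R)^{O(1)}$.
\end{theorem}

\section{The structure of the projection operator}\label{sec:structure}
Throughout this section Assumption~\ref{asm:main} holds.
We fix $c\in\R^n$ and positive weights $w$, and we study the \emph{correction}
\[
s\coloneqq P^w_\Lambda(c)-c.
\]
The projection may be a singular point of the boundary of $\Lambda$, so we approach it from the interior.
For $\mu>0$, let $x^\mu$ minimize $\frac12\norm{x-c}_w^2-\mu\log p(x)$ over $\interior\Lambda$, and let $s^\mu\coloneqq x^\mu-c$.
A minimizer exists because the function tends to $+\infty$ at the boundary and at infinity. It satisfies
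\begin{equation}\label{eq:kkt}
w_is_i^\mu=\mu\,\partial_ip(x^\mu)/p(x^\mu),\qquad i=1,\ldots,n.
\end{equation}
Write $\bar x\coloneqq P^w_\Lambda(c)$.
We have $\inProd{s}{x^\mu-\bar x}_w\geq0$, so Euler's identity and Lemma~\ref{lem:rayleigh} give
\[
\norm{s^\mu-s}_w^2\leq\inProd{s^\mu}{x^\mu-\bar x}_w=\mu\left(d-\frac{D_{\bar x}p(x^\mu)}{p(x^\mu)}\right)\leq\mu d.
\]
Thus $s^\mu\to s$ as $\mu\to0$.

\begin{lemma}[Order of the corrections]\label{lem:order}
We have $s\geq0$. If $i,j$ belong to one class and $c_i\leq c_j$, then $s_j\leq\max(1,w_i/w_j)\,s_i$.
\end{lemma}
\begin{proof}
It suffices to prove both claims for $s^\mu$.
The first follows from \eqref{eq:kkt} and Lemma~\ref{lem:rayleigh}.
For the second, suppose $s^\mu_j>s^\mu_i$.
Then $x_j^\mu>x_i^\mu$, so \eqref{eq:exchange} and Lemma~\ref{lem:rayleigh} give $\partial_ip(x^\mu)\geq\partial_jp(x^\mu)$.
By \eqref{eq:kkt}, $w_js_j^\mu\leq w_is_i^\mu$.
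\end{proof}

Identity \eqref{eq:exchange} says that, up to sign, the divided differences of the data $x_i\mapsto\partial_ip(x)$ are mixed partial derivatives of $p$.
Lemma~\ref{lem:rayleigh} bounds these geometrically.
The data therefore lie on the graph of a bounded holomorphic function, and this is the source of the next theorem.
From now on,
\[
\alpha\coloneqq1/300.
\]

\begin{theorem}[The correction is locally almost polynomial]\label{thm:structure}
Under Assumption~\ref{asm:main}, let $B$ be a subset of a class such that $|B|\geq2$,
\[
\max_{i\in B}w_i\leq(1+\alpha)\min_{i\in B}w_i
\qquad\text{and}\qquad
\max_{i\in B}s_i<(1+\alpha)\min_{i\in B}s_i.
\]
Let $\Theta\geq2$ be larger than $|c_i|$, $w_i$, $s_i$ and $1/s_i$ for all $i\in B$.
Then, for every integer $m\geq1$, there is a real bivariate polynomial $\pi$ of degree at most $m$, with coefficients at most $\Theta^{13m}$ in absolute value, such that
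\[
|s_i-\pi(c_i,1/w_i)|\leq4^{-m}\max_{j\in B}s_j,\qquad\forall i\in B.
\]
\end{theorem}
\begin{proof}
The hypotheses on $s$ also hold for $s^\mu$ when $\mu$ is small, and the admissible polynomials form a compact set.
It is therefore enough to prove the theorem for $s^\mu$.
We drop the superscript $\mu$ and evaluate all derivatives at $x=x^\mu$.
Number the indices so that $B=\{1,\ldots,N\}$ and $x_2\leq x_i\leq x_1$ for all $i\in B$.
By \eqref{eq:kkt}, $\partial_1p>0$. Define
\[
\tau\coloneqq\frac{\partial_1\partial_2p}{\partial_1p}\geq0,\qquad
v_i\coloneqq\tau(x_1-x_i),\qquad
t_i\coloneqq\frac{w_1}{w_i}-1.
\]
Then $v_1=0$ and $|t_i|\leq\alpha$. By \eqref{eq:exchange} and \eqref{eq:kkt},
\begin{equation}\label{eq:vsmall}
0\leq v_i\leq v_2=\frac{\partial_2p}{\partial_1p}-1=\frac{w_2s_2}{w_1s_1}-1\leq3\alpha=\frac1{100}.
\end{equation}

\fbox{Step 1: interpolating the gradient}
For $3\leq j\leq N$, identity \eqref{eq:exchange} with $h=\partial_1p$ gives
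\[
\partial_1\partial_2p-\partial_1\partial_jp=(x_j-x_2)\,\partial_1\partial_2\partial_jp\geq0.
\]
So $\partial_1\partial_jp\leq\tau\,\partial_1p$ for $2\leq j\leq N$.
By Lemma~\ref{lem:rayleigh}, there are $a_r\in[0,1]$ such that
\[
\partial_1\cdots\partial_{r+1}p=a_r\tau^r\,\partial_1p,\qquad2\leq r\leq N-1.
\]
Next, apply \eqref{eq:exchange} with $h=\partial_1\cdots\partial_{j-1}p$ for $j=1,\ldots,i-1$ in turn.
This gives Newton's interpolation formula
\[
\partial_ip=\sum_{r=0}^{i-1}(\partial_1\cdots\partial_{r+1}p)\prod_{j=1}^r(x_j-x_i).
\]
The sum may be extended up to $r=N-1$, since the additional terms contain the factor $x_i-x_i$.
As $\tau(x_j-x_i)=v_i-v_j$, we obtain from \eqref{eq:kkt} that
\begin{equation}\label{eq:interp}
s_i=s_1(1+t_i)\bigl(1+v_i+\rho(v_i)\bigr),\qquad
\rho(v)\coloneqq\sum_{r=2}^{N-1}a_r\prod_{j=1}^r(v-v_j).
\end{equation}
For complex $v$ with $|v|\leq1/10$, the bound \eqref{eq:vsmall} and $v_1=0$ imply
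\begin{equation}\label{eq:rho}
|\rho(v)|\leq|v|\sum_{r\geq1}(0.11)^r\leq|v|/8.
\end{equation}

\fbox{Step 2: eliminating $x$}
Since $x=c+s$, we have $v_i+\tau(s_i-s_1)=\tau(c_1-c_i)$.
Substitute \eqref{eq:interp} and divide by $1+\tau s_1$.
With $\beta\coloneqq\tau s_1/(1+\tau s_1)\in[0,1)$, the result is
\begin{equation}\label{eq:implicit}
v_i+g(v_i,t_i)=y_i,
\end{equation}
where
\[
g(v,t)\coloneqq\beta\bigl(tv+(1+t)\rho(v)\bigr),\qquad
y_i\coloneqq\beta\left(\frac{c_1-c_i}{s_1}-t_i\right).
\]
For $|v|\leq1/10$ and $|t|\leq1/20$, inequality \eqref{eq:rho} gives $|g(v,t)|\leq|v|/5$.

Let $(y,t)$ lie in the complex polydisc $\mathcal D\coloneqq\{|y|\leq1/20,\ |t|\leq1/20\}$.
On the circle $|v|=1/10$ we have $|g(v,t)-y|\leq0.07<|v|$.
By Rouch\'e's theorem, $v+g(v,t)=y$ has exactly one solution $v(y,t)$ inside this circle, and it is simple.
So $v(y,t)$ is holomorphic on a neighbourhood of $\mathcal D$ and is real for real arguments.
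The same holds for
\[
S(y,t)\coloneqq(1+t)\bigl(1+v(y,t)+\rho(v(y,t))\bigr),
\]
and $|S|\leq2$ on $\mathcal D$.
By \eqref{eq:vsmall} and \eqref{eq:implicit}, $|y_i|\leq\frac65v_i\leq\frac1{80}$.
Hence $(y_i,t_i)\in\frac14\mathcal D$, $v(y_i,t_i)=v_i$ and $s_i=s_1S(y_i,t_i)$.

\fbox{Step 3: truncating}
Cauchy's estimate for $\zeta\mapsto S(\zeta y,\zeta t)$ shows that every homogeneous part of the Taylor series of $S$ is bounded by $2$ on $\mathcal D$.
So the Taylor polynomial $S_m$ of degree $m$ satisfies $|S-S_m|\leq2\sum_{j>m}4^{-j}\leq4^{-m}$ on $\frac14\mathcal D$.
The pair $(y_i,t_i)$ is the image of $(c_i,1/w_i)$ under an affine map that does not depend on $i$.
Composing $s_1S_m$ with this map gives $\pi$.

For each of the two components of the affine map, the absolute values of the coefficients sum to at most $4\Theta^2$.
The Taylor coefficients of $S$ of degree $j$ are at most $2\cdot20^j$ in absolute value.
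The coefficients of $\pi$ are therefore bounded by
\[
2\Theta\sum_{j=0}^m(j+1)(80\Theta^2)^j\leq4\Theta(160\Theta^2)^m\leq\Theta^{13m}.\qedhere
\]
\end{proof}

\section{A subspace algorithm for the projection problem}\label{sec:alg}
We keep Assumption~\ref{asm:main} and suppose that the entries of $c$ and $w$ have size at most $b$.
Put $T\coloneqq2^b\geq4$.
We call $z\in\R^n$ \emph{feasible} if $c+z\in\Lambda$.
For feasible $z$ we have $\inProd{s}{z-s}_w\geq0$, and thus
\begin{equation}\label{eq:gap}
\norm{z-s}_w^2\leq\Delta(z)\coloneqq\norm{z}_w^2-\norm{s}_w^2.
\end{equation}
The vector $T\one$ is feasible and $\norm{\one}_w\leq T$. It follows that
\begin{equation}\label{eq:bounds}
\norm{s}_w\leq T^2,\qquad0\leq s_i\leq T^3,\qquad\Delta(T\one)\leq T^4.
\end{equation}

\subsection{From the structure theorem to a method}
Theorem~\ref{thm:structure} puts $s$ very close to a subspace of small dimension, over which we can afford to run the ellipsoid method.
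Two issues remain.

\subsubsection*{Issue 1: The subspace depends on the unknown solution}
We will use a feasible estimate $\hat s$ to guess where $s$ crosses each of a list of levels, and refine the mesh geometrically around these guesses.

Let $\gamma\coloneqq1+1/2000$, so that $\gamma^5\leq1+\alpha$.
Split each class into \emph{groups} according to the value of $\lfloor\log_\gamma w_i\rfloor$.
The number of groups is $G=O(qb)$.
Sort each group by nondecreasing $c_i$, and refer to its elements by their positions $1,2,\ldots$ in this order.
By Lemma~\ref{lem:order},
\begin{equation}\label{eq:monotone}
s_j\leq\gamma s_i\qquad\text{whenever $i\leq j$ are positions in one group.}
\end{equation}
The \emph{levels} are the integer powers of $\gamma$ in $[T^{-5},T^3]$. Their number is $L=O(b)$. Define
\[
K\coloneqq4\cdot10^7\,GL,\qquad u_0\coloneqq0,\qquad u_{j+1}\coloneqq u_j+\max(1,\lfloor u_j/K\rfloor).
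\]
For each group and each level $\theta$, let $n_\theta$ be the number of elements of the group with $\hat s_i\geq\theta$.
Cut the group after each position of the form $n_\theta\pm u_j$.
We call the resulting intervals the \emph{blocks} of $\hat s$.
Only $O(Kb)$ of the $u_j$ are at most $n$, so there are $O(GLKb)$ blocks in total.
By construction, every block $B$ with $|B|\geq2$ satisfies, for every level $\theta$,
\begin{equation}\label{eq:graded}
n_\theta-\max B\geq K|B|\qquad\text{or}\qquad\min B-1-n_\theta\geq K|B|.
\end{equation}

Let $m\coloneqq8b$.
Let $V(\hat s)$ be the space of vectors that have the form $z_i=\pi_B(c_i,1/w_i)$ on each block $B$, with $\pi_B$ a polynomial of degree at most $m$.
It is parametrized by $O(GLKbm^2)=O(q^2b^7)$ coefficients.
Let $V_0(\hat s)$ be the subset obtained from coefficients of absolute value at most $T^{66m}$.

\begin{proposition}[One refinement gains a constant factor]\label{prop:refine}
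If $\hat s$ is feasible, then $V_0(\hat s)$ contains a feasible vector $\tilde s$ with
\[
\Delta(\tilde s)\leq\tfrac14\Delta(\hat s)+2T^{-6}.
\]
\end{proposition}
\begin{proof}
We define $\tilde s$ on each block $B$, writing $M\coloneqq\max_{i\in B}s_i$.
We will always have $\tilde s_i\geq s_i$, so $\tilde s$ will be feasible because $\R^n_+\subseteq\Lambda$.

\fbox{Case $(a)$: $|B|=1$ or $M\leq T^{-4}$}
Put $\tilde s_i\coloneqq M$. Then $\tilde s_i^2-s_i^2\leq T^{-8}$.

\fbox{Case $(b)$: not $(a)$, and $M<(1+\alpha)\min_{i\in B}s_i$}
Theorem~\ref{thm:structure} applies with $\Theta=T^5$.
Put $\tilde s_i\coloneqq\pi(c_i,1/w_i)+4^{-m}M$, a polynomial with coefficients bounded by $T^{66m}$.
Then $s_i\leq\tilde s_i\leq s_i+2\cdot4^{-m}M$.
Since $4^{-m}=T^{-16}$ and $M\leq T^3$, we get $\tilde s_i^2-s_i^2\leq8\cdot4^{-m}M^2\leq T^{-8}$.

\fbox{Case $(c)$: all other blocks}
Put $\tilde s_i\coloneqq M$.
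Here $M>T^{-4}$ and $\min_{i\in B}s_i\leq\gamma^{-5}M$.
Let $\theta$ be the level in $(\gamma^{-3}M,\gamma^{-2}M]$.
By \eqref{eq:monotone}, within the group of $B$,
\begin{equation}\label{eq:sides}
s_i\geq\gamma^{-1}M\geq\gamma\theta\ \text{ before $B$},\qquad
s_i\leq\gamma^{-4}M<\gamma^{-1}\theta\ \text{ after $B$}.
\end{equation}
If the first alternative in \eqref{eq:graded} holds, at least $K|B|$ positions after $B$ have $\hat s_i\geq\theta$.
If the second holds, at least $K|B|$ positions before $B$ have $\hat s_i<\theta$.
At each of these positions, \eqref{eq:sides} gives $|\hat s_i-s_i|\geq(1-\gamma^{-1})\theta\geq M/3000$.
The weights in a group differ by a factor of at most $\gamma$, so \eqref{eq:gap} yields
\[
\Delta(\hat s)\geq\norm{\hat s-s}_w^2\geq10^{-7}KM^2\sum_{i\in B}w_i.
\]
Thus $B$ contributes at most $10^7\Delta(\hat s)/K=\Delta(\hat s)/(4GL)$ to $\Delta(\tilde s)$.

By \eqref{eq:sides}, two blocks of type $(c)$ in one group have different levels $\theta$.
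So there are at most $GL$ such blocks, and together they contribute at most $\Delta(\hat s)/4$.
The other blocks contribute at most $T^{-8}\sum_iw_i\leq T^{-6}$.
\end{proof}

\subsubsection*{Issue 2: Feasibility with inexact eigenvalues}
Define the convex functions
\[
\nu(z)\coloneqq\max\bigl(0,-\lmin(c+z)\bigr),\qquad\Psi(z)\coloneqq\norm{z}_w+T\nu(z).
\]
If $z$ is feasible, then $\Psi(z)=\norm{z}_w$.
For arbitrary $z$ and every $t\geq\nu(z)$, the vector $z+t\one$ is feasible and
\begin{equation}\label{eq:repair}
\norm{z+t\one}_w\leq\Psi(z)+T\bigl(t-\nu(z)\bigr).
\end{equation}
So we can minimize $\Psi$ approximately and then restore exact feasibility by a shift.

\subsection{The method and its complexity analysis}

\begin{algorithm}[h]
\caption{Subspace method for computing $P^w_\Lambda(c)$}\label{alg:main}
\begin{algorithmic}[1]
\STATE Form and sort the groups. Set $\hat s\coloneqq T\one$.
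\FOR{$j=1,\ldots,4b$}
\STATE Form the blocks of $\hat s$.
\STATE Find $z\in V(\hat s)$ with $\Psi(z)\leq\min_{V_0(\hat s)}\Psi+T^{-10}$, by Theorem~\ref{thm:gls}.
\STATE Find a rational $t$ with $\nu(z)\leq t\leq\nu(z)+T^{-11}$. Set $\hat s\coloneqq z+t\one$.
\ENDFOR
\STATE Return $c+\hat s$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Number of eigenvalue computations]\label{thm:oracle}
Suppose that Assumption~\ref{asm:main} holds and that the entries of $c$ and of $w>0$ have size at most $b$.
Then Algorithm~\ref{alg:main} returns $\hat x\in\Lambda$ with
\[
\norm{\hat x-P^w_\Lambda(c)}_w\leq2^{-b}.
\]
It evaluates $\lmin$ at $(qb)^{O(1)}$ points, whose entries have size $(qb)^{O(1)}$, to $(qb)^{O(1)}$ bits of absolute accuracy.
Apart from these evaluations, it performs $n\,(qb)^{O(1)}$ bit operations.
\end{theorem}
\begin{proof}
All iterates are feasible.
Let $\Delta_j$ be the value of $\Delta(\hat s)$ after $j$ iterations, and suppose that $\Delta_j\leq T^4$.
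This holds for $j=0$ by \eqref{eq:bounds}.
The vector $\tilde s$ of Proposition~\ref{prop:refine} then has $\norm{\tilde s}_w\leq2T^2$.
By \eqref{eq:repair}, the next iterate has norm at most $\norm{\tilde s}_w+2T^{-10}$. Hence
\[
\Delta_{j+1}\leq\Delta(\tilde s)+8T^{-8}+4T^{-20}\leq\tfrac14\Delta_j+3T^{-6}\leq T^4.
\]
By induction, $\Delta_{4b}\leq4^{-4b}T^4+4T^{-6}\leq T^{-2}$, and \eqref{eq:gap} gives the accuracy.

In line~4 we regard $\Psi$ as a function of the $O(q^2b^7)$ coefficients.
The monomials in $(c_i,1/w_i)$ are bounded by $T^m$, so Theorem~\ref{thm:gls} applies with $\log R=(qb)^{O(1)}$.
To answer a query, we compute each of the $n$ coordinates of $z$ exactly, approximate $\norm{z}_w$ by summing rounded terms, and evaluate $\lmin$ once.
An iteration depends on the previous one only through its blocks, so bit sizes do not accumulate.
Sorting and forming the blocks take $n\,(qb)^{O(1)}$ bit operations.
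\end{proof}

\section{Projection onto derivative relaxations}\label{sec:der}
We now take $p=\sigma_{n-k}$ and $d=n-k$. It remains to evaluate $\lmin$ quickly.
For $y\in\R^n$, write
\[
Q_y(z)\coloneqq\prod_{i=1}^n(z+y_i)=\sum_{j=0}^na_jz^j,\qquad a_j=\sigma_{n-j}(y).
\]
We have $p(y+z\one)=Q_y^{(k)}(z)/k!$.
So, if $y\in\interior\DR$, then $a_k>0$ and
\begin{equation}\label{eq:char}
\frac{Q_y^{(k)}(z)}{k!\,a_k}=\prod_{i=1}^d\left(1+\frac{z}{\lambda_i(y)}\right)=\sum_{j=0}^dE_jz^j,\qquad
E_j\coloneqq\binom{k+j}{j}\frac{a_{k+j}}{a_k}.
\end{equation}
We will recover the first few $E_j$ from the values of $Q_y$ on a circle.
The danger is cancellation: up to $k$ of the $y_i$ may be negative, and $a_k$ could conceivably be exponentially smaller than the values from which it is computed.
We show first that, on a well chosen circle, it is not.

\subsection{A capacity inequality for roots of both signs}
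For a univariate polynomial $Q$, define
\[
M_Q(r)\coloneqq\max_{|z|=r}|Q(z)|,\qquad\capa_j(Q)\coloneqq\inf_{r>0}\frac{M_Q(r)}{r^j}.
\]
When $Q$ has nonnegative coefficients, $M_Q(r)=Q(r)$ and this is capacity in the sense of Gurvits.
Put $h(0)\coloneqq1$ and $h(j)\coloneqq j^{j/2}\exp(-j/2)$ for $j\geq1$.

\begin{lemma}\label{lem:capstep}
If $Q$ is a nonconstant polynomial with only real roots and $j\geq2$ is an integer, then
\[
\capa_j(Q)\leq\frac{h(j-2)}{h(j)}\,\capa_{j-1}(Q').
\]
\end{lemma}
\begin{proof}
We may suppose that $Q(z)=\prod_i(z+y_i)$.
With $\xi=\operatorname{Re}z$ and $\eta=|z|^2$,
\[
2\log|Q(z)|=\sum_i\log(\eta+2y_i\xi+y_i^2).
\]
The right-hand side is concave on the convex set $\{(\xi,\eta)\mid\xi^2\leq\eta\}$.
Maximizing over $\xi$ shows that $\eta\mapsto\log M_Q(\sqrt\eta)$ is concave on $(0,\infty)$.

Fix $r>0$ and let $\kappa\coloneqq rM_Q'(r)/M_Q(r)$, where $M_Q'$ is the right derivative. By concavity,
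\begin{equation}\label{eq:tangent}
M_Q(t)\leq M_Q(r)\exp\left(\frac\kappa2\left(\frac{t^2}{r^2}-1\right)\right),\qquad\forall t>0.
\end{equation}
As $M_Q$ is unbounded, $\kappa>0$.
Integrating $Q'$ along radii gives $M_Q(t)\leq M_Q(r)+(t-r)M_{Q'}(t)$ for $t>r$, and so $\kappa M_Q(r)\leq rM_{Q'}(r)$.
Taking $t=r\sqrt{j/\kappa}$ in \eqref{eq:tangent}, we get
\[
\capa_j(Q)\leq\frac{M_Q(r)}{r^j}\cdot\frac{\kappa^{j/2}\exp(-\kappa/2)}{h(j)}
\leq\frac{M_{Q'}(r)}{r^{j-1}}\cdot\frac{\kappa^{(j-2)/2}\exp(-\kappa/2)}{h(j)}.
\]
The supremum of $\kappa^{(j-2)/2}\exp(-\kappa/2)$ over $\kappa>0$ is $h(j-2)$.
We conclude by taking the infimum over $r$.
\end{proof}

\begin{theorem}[Capacity inequality]\label{thm:cap}
If $0\leq k\leq n-1$ and $y\in\interior\DR$, then
\[
\capa_{k+1}(Q_y)\leq5(k+1)\,a_{k+1}.
\]
\end{theorem}
\begin{proof}
Let $F\coloneqq Q_y^{(k)}$.
The derivatives of $Q_y$ have only real roots, so $k$ applications of Lemma~\ref{lem:capstep} give
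\[
\capa_{k+1}(Q_y)\leq\frac{h(1)h(0)}{h(k+1)h(k)}\,\capa_1(F).
\]
By \eqref{eq:char}, $M_F(r)=F(r)\leq F(0)\exp(E_1r)$.
With $r=1/E_1$, we obtain $\capa_1(F)\leq\exp(1)\,(k+1)!\,a_{k+1}$.
Stirling's inequality gives $j!\leq\exp(1)\sqrt{k+1}\,h(j)^2$ for $j\in\{k,k+1\}$.
Therefore $(k+1)!\leq\exp(1)\,(k+1)\,h(k+1)h(k)$.
The result follows, since $h(1)\exp(2)=\exp(3/2)<5$.
\end{proof}

\subsection{Computing the minimum eigenvalue}
Let $\zeta_l\coloneqq\exp\bigl(\pi\mathrm{i}\,(2l+1)/(2n)\bigr)$ for $0\leq l<2n$.
For $r>0$ and $0\leq j\leq n$, discrete orthogonality gives
\begin{equation}\label{eq:dft}
a_jr^j=\frac1{2n}\sum_lQ_y(r\zeta_l)\zeta_l^{-j},\qquad
H(r)^2\coloneqq\sum_{j=0}^na_j^2r^{2j}=\frac1{2n}\sum_l|Q_y(r\zeta_l)|^2.
\end{equation}
The numbers $Q_y(r\zeta_l)$ may be exponentially large or small, so we store them in floating point form.

\begin{lemma}\label{lem:fmm}
Suppose that $r>0$ and the entries of $y$ have size $O(b)$, and let $b'\geq b$.
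All $2n$ values $Q_y(r\zeta_l)$ can be computed with relative error at most $2^{-b'}$ in $n\,(b')^{O(1)}$ bit operations.
\end{lemma}
\begin{proof}
By conjugation it suffices to treat the nodes in the upper half-plane.
If $z_0$ is a node with argument $\phi\leq\pi/2$, the disc $|z-z_0|\leq\frac12\Imag z_0$ contains all nodes with argument in $[\phi,(1+1/\pi)\phi]$.
By symmetry, $O(b)$ such discs cover all the upper nodes.
On one disc, put $u\coloneqq(z_0-z)/\Imag z_0$. Then
\[
Q_y(z)=Q_y(z_0)\exp\Bigl(-\sum_{j\geq1}\frac{C_j}{j}u^j\Bigr),\qquad
C_j\coloneqq\sum_{i=1}^n\left(\frac{\Imag z_0}{z_0+y_i}\right)^j.
\]
Here $|u|\leq1/2$, and $|C_j|\leq n$ because the $y_i$ are real.
So $O(b')$ terms of the series suffice.
Computing $Q_y(z_0)$, these $C_j$ and the truncated series at all nodes of the disc takes $O(nb')$ arithmetic operations, followed by $O(n)$ exponentials.
The product $Q_y(z_0)$ is needed to relative accuracy, and its factors have modulus at least $r/n$.
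The exponent is needed only to absolute accuracy, and its terms are bounded by $n$.
Hence a working precision of $O(b')$ bits is enough.
\end{proof}

\begin{theorem}[The minimum eigenvalue in nearly linear time]\label{thm:eig}
Let $0\leq k\leq n-1$ and let $x\in\R^n$ have entries of size at most $b$.
The minimum eigenvalue of $x$ for $\DR$, which is the smallest root of the $k$-th derivative of $\prod_i(t-x_i)$, can be computed with error at most $2^{-b}$ in $n\,b^{O(1)}$ bit operations.
\end{theorem}
\begin{proof}
We divide $x$ by $2^b$ and then replace $b$ by $2b+5$.
It now suffices to achieve error $17\delta$ for $\norm{x}_\infty\leq1$, where $\delta\coloneqq2^{-b}$.
Round the entries of $x$ to odd multiples of $\delta$, which changes $\lmin(x)$ by at most $\delta$.
We will consider vectors $y=x-t\one$, where $t\geq-3$ is an even multiple of $\delta$ and $\lambda\coloneqq\lmin(y)\geq\delta$.
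For these, $\delta\leq|y_i|\leq5$ and $\lambda\leq5$.
Steps~1 and~2 compute, for such a $y$, a number $\ell\in[\lambda/4,\lambda]$.

\fbox{Step 1: choosing a circle}
Write $M\coloneqq M_{Q_y}$, $r_0\coloneqq\delta/n$ and $r_1\coloneqq5n$.
We have $M(r_0)\leq3|a_0|$ and $M(r_1)\leq3r_1^n$, while $M(r)\geq\max(|a_0|,r^n)$ for every $r$.
Hence the minimum of $M(r)/r^{k+1}$ over $[r_0,r_1]$ is at most $3\capa_{k+1}(Q_y)$.
Since $H\leq M$, Theorem~\ref{thm:cap} gives
\[
\min_{r_0\leq r\leq r_1}\frac{H(r)}{r^{k+1}}\leq15(k+1)a_{k+1}=15E_1a_k\leq\frac{15n}{\delta}\,a_k.
\]
As a function of $\log r$, $\log(H(r)/r^{k+1})$ is convex and $n$-Lipschitz on an interval of length $O(b)$.
It can be evaluated by \eqref{eq:dft} and Lemma~\ref{lem:fmm}.
Ternary search minimizes it to within $\log2$ in $O(b)$ steps.
Inexact values are harmless here: by convexity, errors of at most $\epsilon$ raise the minimum over the retained interval by $O(\epsilon)$ per step.
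We obtain a rational $r\in[r_0,r_1]$ of size $O(b)$ with
\begin{equation}\label{eq:nocancel}
H(r)\leq150\,n^2\delta^{-1}a_kr^k=2^{O(b)}\,a_kr^k.
\end{equation}

\fbox{Step 2: estimating $\lambda$}
The power sum $W\coloneqq\sum_{i=1}^d\lambda_i(y)^{-b}$ satisfies
\[
5^{-b}\leq\lambda^{-b}\leq W\leq(2/\lambda)^b,
\]
because $d\leq2^b$.
So an approximation of $W$ with relative error $1/10$ yields the required $\ell$.
Newton's identities compute $W$ from $E_1,\ldots,E_b$ in $b$ stages, where $E_j\coloneqq0$ for $j>d$.
All quantities involved are bounded by $2^{O(b^2)}$, since $\lambda_i(y)\geq\delta$.
It is therefore enough to know these $E_j$ to $O(b^3)$ bits of absolute accuracy.

If the values $Q_y(r\zeta_l)$ have relative error $\epsilon$, then \eqref{eq:dft} gives $a_{k+j}r^{k+j}$ with absolute error $O(\epsilon H(r))$.
By \eqref{eq:nocancel}, this error is at most $2^{O(b)}\epsilon$ times $a_kr^k$.
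Moreover,
\[
E_j=\binom{k+j}{j}r^{-j}\,\frac{a_{k+j}r^{k+j}}{a_kr^k},\qquad0\leq j\leq\min(b,d),
\]
where the fraction is at most $2^{O(b)}$ and the factor in front is at most $2^{O(b^2)}$.
So Lemma~\ref{lem:fmm} with $b'=O(b^3)$ provides enough accuracy.
Only $b+1$ of the sums in \eqref{eq:dft} are needed, and $\ell$ is found in $n\,b^{O(1)}$ bit operations.

\fbox{Step 3: approaching the root}
Start with $t=-3$, for which $1\leq\lambda\leq5$.
If $\ell\leq4\delta$, return $t$; in this case $0\leq\lmin(x)-t\leq16\delta$.
Otherwise, increase $t$ by the largest even multiple of $\delta$ that does not exceed $\ell/2$, and repeat.
The increment lies between $\lambda/16$ and $\lambda/2$.
Thus $\lambda$ stays above $\delta$ and is multiplied by at most $15/16$, so the process stops after $O(b)$ rounds.
\end{proof}

\subsection{The main result and its consequences}

\begin{theorem}[Projection in nearly linear time]\label{thm:main}
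Let $0\leq k\leq n-1$ and $b\geq\max(2,\log_2n)$.
Let $c\in\R^n$ and $e\in\interior\R^n_+$ have rational entries of size at most $b$, and let $\Lambda\coloneqq\DR(e)$.
A deterministic algorithm computes $\hat x\in\Lambda$ with
\[
\norm{\hat x-P_\Lambda(c)}\leq2^{-b}
\]
in $n\,b^{O(1)}$ bit operations, uniformly in $k$.
\end{theorem}
\begin{proof}
By \eqref{eq:rescale}, the substitution $x_i=e_iy_i$ turns the problem into that of projecting $(c_1/e_1,\ldots,c_n/e_n)$ onto $\DR$ with weights $w_i=e_i^2$.
These data have size at most $2b$.
Apply Theorem~\ref{thm:oracle} with $q=1$, and evaluate $\lmin$ by Theorem~\ref{thm:eig}.
\end{proof}

By Moreau's identity $P_{\Lambda^*}(c)=c+P_\Lambda(-c)$, the projection onto the dual cone can be approximated to the same accuracy at the same cost.

Next, let $\mathcal E$ be a Euclidean Jordan algebra of rank $n$, with symmetric cone $\mathcal K$, see \cite{FK94}.
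We write $\omega(x)\in\R^n$ for the ordered vector of Jordan eigenvalues of $x$, and use the norm $\norm{x}\coloneqq\norm{\omega(x)}$.
Let $\mathcal K^{(k)}$ be the hyperbolicity cone of the $k$-th derivative of the determinant along the identity element.
The main example is the positive semidefinite cone with the Frobenius norm.
The reduction below is the usual one for spectral sets, e.g., see \cite{CB25}.

\begin{corollary}[Derivative relaxations of symmetric cones]\label{cor:sym}
Let $x=\sum_i\omega_i(x)f_i$ be a spectral decomposition, and let $u$ be the Euclidean projection of $\omega(x)$ onto $\DR$.
Then $P_{\mathcal K^{(k)}}(x)=\sum_iu_if_i$.
Given a vector with entries of size at most $b$ at distance at most $\epsilon$ from $\omega(x)$, one can compute $u$ with error at most $\epsilon+2^{-b}$ in $n\,b^{O(1)}$ bit operations.
\end{corollary}
\begin{proof}
The $k$-th derivative of the determinant at $z$ is $k!\,\sigma_{n-k}(\omega(z))$, so $\mathcal K^{(k)}=\{z\mid\omega(z)\in\DR\}$.
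As $\DR$ is permutation invariant, $y\coloneqq\sum_iu_if_i$ belongs to $\mathcal K^{(k)}$.
For every $z\in\mathcal K^{(k)}$,
\[
\norm{x-y}=\norm{\omega(x)-u}\leq\norm{\omega(x)-\omega(z)}\leq\norm{x-z}.
\]
The last step is the inequality $\inProd{x}{z}\leq\inProd{\omega(x)}{\omega(z)}$ of \cite[Proposition~4.4]{BGLS01}.
The second claim follows from Theorem~\ref{thm:main}, since projections are nonexpansive.
\end{proof}

Finally, the objective may couple the variables through a few linear forms.

\begin{corollary}[Quadratic objectives with a low rank term]\label{cor:lowrank}
In the setting of Theorem~\ref{thm:main}, let $A\in\R^{r\times n}$ and $a\in\R^r$ have entries of size at most $b$, where $1\leq r\leq n$.
A point of $\Lambda$ within $2^{-b}$ of the solution of
\[
\min_{x\in\Lambda}\ f(x)\coloneqq\tfrac12\norm{x-c}^2+\tfrac12\norm{Ax-a}^2
\]
can be computed in $n\,(rb)^{O(1)}$ bit operations.
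\end{corollary}
\begin{proof}
For $y\in\R^r$, let $x(y)\coloneqq P_\Lambda(c+A^\top y)$ and
\[
\Phi(y)\coloneqq\tfrac12\norm{x(y)}^2-\inProd{a}{y}+\tfrac12\norm{y}^2.
\]
The function $\Phi$ is $1$-strongly convex, with gradient $Ax(y)-a+y$.
Its minimizer $\bar y$ has norm at most $\norm{\nabla\Phi(0)}\leq2^{O(b)}$.
The point $\bar x\coloneqq x(\bar y)$ satisfies $\bar y=a-A\bar x$, hence $\bar x=P_\Lambda(\bar x-\nabla f(\bar x))$, so it is the solution.
Furthermore,
\[
\norm{x(y)-\bar x}^2\leq\norm{A}^2\norm{y-\bar y}^2\leq2^{4b+1}\bigl(\Phi(y)-\Phi(\bar y)\bigr).
\]
We minimize $\Phi$ to $O(b)$ bits by Theorem~\ref{thm:gls}.
Theorem~\ref{thm:main} is used to evaluate $\Phi$ and to approximate the final $x(y)$.
\end{proof}

\section{Conclusion}\label{sec:conc}
We showed that the projection onto any derivative relaxation of the orthant has nearly linear bit complexity.
Two separate facts are responsible.
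The correction $P_\Lambda(c)-c$ is close to a piecewise polynomial function of the data (Theorem~\ref{thm:structure}), and inside the cone the elementary symmetric polynomials can be evaluated with little cancellation (Theorem~\ref{thm:cap}).

Some questions remain.
Our bounds for large $n$ rely on having few classes of interchangeable multiaffine variables, and they give no improvement for an arbitrary hyperbolicity cone.
We do not know whether Theorem~\ref{thm:oracle} extends to symmetric hyperbolic polynomials of bounded degree in each variable.
Also, Algorithm~\ref{alg:main} was designed for a short analysis, and its meshes are far finer than an implementation could afford.
It would be worthwhile to test the same subspaces with coarse adaptive meshes and a Newton-type inner solver.

\end{document}
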